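# A NOTE ON THE SHAPE OF THE VERSION SPACE IN SMOOTH PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We construct pairs of smooth learning problems with $m$ parameters whose error metrics agree to within a factor $1+\epsilon$, while their disagreement coefficients differ by a factor $\Omega\big(\sqrt{\epsilon}\,m^{1/4}+m^{1/6}/\log^{2/3}(2/\epsilon)\big)$. For constant $\epsilon$ this is optimal, and it identifies the limit of the method of [Mah11]. For problems that are symmetric in the parameters it is optimal for every $\epsilon$, up to a factor $\log^2 m$.

The $O(m)$ bound of [Mah11] on the limiting disagreement coefficient $\theta$ of a smooth problem [Fri09] uses a single convex body, the ball $K$ of the error metric at the target. We ask how close to the true $\theta$ a bound derived from $K$ can come. Exact knowledge of $K$ determines $\theta$, because the cosine transform is injective on even measures [Sch14, §3.5]. We show that knowledge of $K$ to within a factor $1+\epsilon$ can leave $\theta$ undetermined by a factor of order

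$$1+\sqrt{\epsilon}\;m^{1/4}+\frac{m^{1/6}}{\log^{2/3}(2/\epsilon)}, \tag{1}$$

even for linear separators under smooth densities. In particular, a polynomial gap survives at accuracy $\epsilon=\exp(-m^{0.24})$. Conversely, the gap is always $O(m^{1/4})$. If $K$ is invariant under permutations and sign changes of the coordinates, the gap is at most (1) times $O(\log^2m)$.

The worst case over all $K$ is already understood. The best constant in Proposition 1 of [Mah11] for a given body is a 1-summing norm, which is classically at most $m$ [GG71]. Also, $\theta/2$ is the total $\ell_1$ sensitivity of the sampling literature, which is known to lie between $\sqrt m/2$ and $m$ [WY23]. In [WY23] it is shown to grow by at most a constant factor under Lewis weight sampling and under small perturbations of the data. Our examples show that preserving the metric alone gives no such guarantee. In fixed dimension the inversion of the cosine transform is stable [BL88, FLMT20], so the gap is an effect of high dimension.

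A smooth problem enters $\theta$ only through the vectors $a_x\in\mathbb R^m$ of [Fri09], which describe the first-order motion of the decision boundary. We record these vectors and their weights as a measure. Thus a *problem* is a finite measure $\mu$ on $\mathbb R^m$ ($m\ge2$) that has a finite first moment and is not concentrated on a proper subspace. We put

$$\|h\|_\mu=\int|v^th|\,d\mu(v),\qquad K_\mu=\{h:\|h\|_\mu\le1\},\qquad \|v\|_\mu^*=\sup_{h\in K_\mu}|v^th|,\qquad \theta(\mu)=2\int\|v\|_\mu^*\,d\mu(v).$$

The last quantity is the limiting disagreement coefficient bounded in [Fri09, Mah11]. Two problems are *$\epsilon$-close* if $(1+\epsilon)^{-1}\|h\|_\mu\le\|h\|_\nu\le(1+\epsilon)\|h\|_\mu$ for all $h$. *Invariant* means invariant under permutations and sign changes of the coordinates. Throughout, $0<\epsilon\le1$, the letters $c,C$ denote positive absolute constants, and

$$L=\log_2(2/\epsilon),\qquad \Psi(T,\epsilon)=T+\sqrt{\epsilon mT}+\Big(\frac{mT^2}{L^2}\Big)^{1/3}.$$

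The ratio $\Psi(T,\epsilon)/T$ decreases in $T$ and equals (1), with logarithms to base 2, at $T=\sqrt m$.

**Proposition 1.** *For every $T\in[\sqrt m,m]$ and every $\epsilon$, there are $\epsilon$-close invariant problems $\mu,\nu$ such that*

$$cT\le\theta(\mu)\le CT\qquad\text{and}\qquad\theta(\nu)\ge c\,\Psi(T,\epsilon).$$

*Both can be taken to be probability measures with smooth positive densities on a common cube $[-R,R]^m$.*

Such measures come from actual learning problems. Take instances $(v,z)\in[-R,R]^m\times[-1,1]$, with $v\sim\mu$ and $z$ uniform and independent of $v$. Take the linear separators $\operatorname{sign}(z-v^th)$ with $\|h\|_1<1/R$. Any two hypotheses $h,h'$ disagree with probability exactly $\|h-h'\|_\mu/2$. For small $r$, the ball of radius $r$ about $h$ is $h+2rK_\mu$. Its region of disagreement is $\{|z-v^th|\le2r\|v\|^*_\mu\}$ up to a null set, and has probability $r\,\theta(\mu)$. So replacing $\mu$ by $\nu$ changes every pairwise distance by a factor of at most $1+\epsilon$, and changes the coefficient of every target from $\theta(\mu)$ to $\theta(\nu)$.

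In the construction, $v$ is a sparse random vector to which some large spikes are added. Under $\nu$ there is often a spike. Under $\mu$ spikes are rare, but come in groups. The error metric can barely tell these cases apart, whereas $\|v\|^*$ sees only whether some spike is present. The sparse vectors generate a space of the kind introduced in [Ros70]. The mixing weights adapt the dual polynomial for OR in [Spa08], and moment matching for Poisson mixtures is a standard tool in statistics (see e.g. [WuY19]).

**Proof :**
(Proposition 1) For $\lambda\ge0$, let $Z_\lambda\in\mathbb R^m$ have independent coordinates, the $j$th being a sum of $n_j\sim\mathrm{Poisson}(\lambda)$ independent random signs. Then

$$\mathrm E\cos(h^tZ_\lambda)=e^{-\lambda\psi(h)},\qquad\text{where }\ \psi(h)=\sum_j(1-\cos h_j). \tag{2}$$

Let $Y$ be a copy of $Z_{1/T}$, let $\|h\|_0=\mathrm E|h^tY|$, and let $\|\cdot\|_0^*$ be the dual norm. We first show that

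$$T\|v\|_\infty\ \le\ \|v\|_0^*\ \le\ e\max\{T\|v\|_\infty,\ \sqrt T\|v\|_2\}. \tag{3}$$

The left inequality holds because the basis vectors satisfy $\|e_j\|_0\le1/T$. For the right one, suppose that the maximum is at most 1, and put $w_j=\arcsin(Tv_j)$. Then $\psi(w)\le\sum_j\sin^2w_j\le T$. Differentiating (2) gives $\mathrm E[Y\sin(w^tY)]=e^{-\psi(w)/T}v$. Hence $|v^th|\le e\|h\|_0$ for all $h$, as required.

Now let $1/m\le\lambda\le1/T$. Each coordinate of $Z_\lambda$ is nonzero with probability at least $\lambda e^{-\lambda}\ge1/(em)$, so $\Pr(Z_\lambda\ne0)\ge1-e^{-1/e}>0.3$. Since $m\le T^2$, we also have

$$\mathrm E\|Z_\lambda\|_2\le\sqrt{m\lambda}\le\sqrt T,\qquad \mathrm E\|Z_\lambda\|_\infty\le1+\sum_j\mathrm E\binom{n_j}{2}=1+\frac{m\lambda^2}2\le\frac32.$$

By (3), therefore, $0.3\,T\le\mathrm E\|Z_\lambda\|_0^*\le7T$.

Fix an integer $M\ge1$ and put $q=M^2T/m$. For $s\ge0$, let $\rho_s$ be the law of $Y+MZ_{s/m}$, where the summands are independent. Write $D_s=\int\|v\|_0^*\,d\rho_s$. The last estimate, Jensen's inequality and the triangle inequality give

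$$0.3\,T\le D_0\le7T,\qquad\quad 0.3\,MT\le D_s\le14MT\quad(1\le s\le m/T). \tag{4}$$

To compare the metrics we use the identity

$$|u|=\frac2\pi\int_0^\infty(1-\cos\xi u)\,\frac{d\xi}{\xi^2}. \tag{5}$$

Fix $h$, and write $x=\psi(\xi h)/T$ and $y=\psi(M\xi h)/m$. Since $|\sin Mu|\le M|\sin u|$, we have $0\le y\le qx$. By (2), (5) and the concavity of $1-e^{-x}$,

$$\|h\|_{\rho_s}=\frac2\pi\int_0^\infty(1-e^{-x-sy})\,\frac{d\xi}{\xi^2},\qquad\quad \|h\|_0\le\|h\|_{\rho_s}\le(1+sq)\|h\|_0. \tag{6}$$

It suffices to give one pair $\mu,\nu$ for each of the three terms of $\Psi$. For the first term, take $\mu=\nu=\rho_0$ and use (4). This pair also deals with either of the other terms whenever that term is $O(T)$.

For the second term, we may thus assume that $M=\lfloor\sqrt{\epsilon m/T}\rfloor\ge1$. Take $\mu=\rho_0$ and $\nu=\rho_1$. As $q\le\epsilon$, they are $\epsilon$-close by (6). Moreover $\theta(\nu)\ge D_1\ge0.3\,MT\ge c\sqrt{\epsilon mT}$.

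For the third term, put $n=\lceil L\rceil$ and $M=\lfloor(m/(2Tn^2))^{1/3}\rfloor$, so that $qMn^2\le1/2$. We may assume that $M\ge4$. On the $n+2$ nodes $s\in\{0,\,1,\,M,\,4M,\,9M,\dots,n^2M\}$, define the weights

$$\beta_s=\frac{A}{\prod_{s'\ne s}(s'-s)},\qquad A=M^n(n!)^2,$$

where $s'$ runs over the other nodes. Then $\beta_0=1$ and $\beta_1\le-1$. For $1\le j\le n$ we have $\prod_{1\le i\le n,\,i\ne j}|i^2-j^2|=(n-j)!(n+j)!/(2j^2)$. Hence

$$|\beta_{j^2M}|=\frac{2}{j^2M-1}\cdot\frac{(n!)^2}{(n-j)!\,(n+j)!}\le\frac8{3j^2M},\qquad\quad\sum_{j=1}^n|\beta_{j^2M}|\le\frac5M. \tag{7}$$

Take

$$\mu=\sum_{\beta_s>0}\beta_s\,\rho_s,\qquad\quad\nu=\sum_{\beta_s<0}|\beta_s|\,\rho_s .$$

For smooth $F$, the mean value theorem for divided differences gives $\sum_s\beta_sF(s)=(-1)^{n+1}AF^{(n+1)}(\zeta)/(n+1)!$ for some $\zeta\ge0$. In particular $\sum_s\beta_s=0$. Since $Aq^{n+1}\le(qMn^2)^n\le2^{-n}\le\epsilon$, it also gives

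$$0\ \le\ \sum_s\beta_se^{-sy}\ \le\ Aq^{n+1}\frac{x^{n+1}}{(n+1)!}\ \le\ \epsilon\,(e^x-1).$$

Multiplying by $e^{-x}$ and using (6), we obtain $0\le\|h\|_\nu-\|h\|_\mu\le\epsilon\|h\|_0\le\epsilon\|h\|_\mu$. So $\mu$ and $\nu$ are $\epsilon$-close.

The two measures have the same total mass, which is at most $9/4$ by (7). Every node satisfies $sq\le1/2$, and hence $s\le m/T$. By (6), $\|h\|_0\le\|h\|_\mu\le\|h\|_\nu\le4\|h\|_0$, so both dual norms lie between $\frac14\|\cdot\|_0^*$ and $\|\cdot\|_0^*$. As $\mu\ge\rho_0$ and $\nu\ge\rho_1$, (4) and (7) yield

$$0.15\,T\le\theta(\mu)\le2\Big(7T+\frac5M\cdot14MT\Big)=154\,T,\qquad\quad\theta(\nu)\ge0.15\,MT\ge c\Big(\frac{mT^2}{L^2}\Big)^{1/3}.$$

It remains to obtain smooth densities. Run the construction with $\epsilon/2$, which changes $\Psi$ by a bounded factor, and divide both measures by their common mass. Add a small isotropic Gaussian vector to $v$, and condition on a large cube. This preserves invariance and moves each measure arbitrarily little in the 1-Wasserstein distance. The norms (uniformly on the unit sphere), their duals, and hence $\theta$ are continuous in that distance. So the new measures have all the required properties. ∎

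We turn to the converse bounds. For a symmetric convex body $K$, let

$$\Pi(K)=\sup_\nu\frac{\int\sup_{h\in K}|v^th|\,d\nu(v)}{\sup_{h\in K}\|h\|_\nu}.$$

This is the best constant in Proposition 1 of [Mah11] for that body. The next proposition is the averaging argument of [Mah11], with the John ellipsoid replaced by an ellipsoid that comes from a standard change of density.

**Proposition 2.** *Every problem satisfies $2\sqrt m\le\theta(\mu)\le2m$ and*

$$\theta(\mu)\ \le\ 2\,\Pi(K_\mu)\ \le\ \sqrt{\pi m\,\theta(\mu)}. \tag{8}$$

*If $\nu$ is $\epsilon$-close to $\mu$, then $\theta(\nu)\le2(1+\epsilon)^2\,\Pi(K_\mu)\le Cm^{1/4}\,\theta(\mu)$.*

By Proposition 1 with $\epsilon=1$, the right inequality in (8) is attained up to a constant for every order of magnitude of $\theta(\mu)$. So even with the optimal constant for each body, the inequality of [Mah11] overestimates $\theta$ by a factor whose worst case is $\Theta(m^{1/4})$. No other rule that works from a constant-factor approximation of the ball does better. Given $K_\mu$, such a rule must return a bound that is also valid for $\nu$.

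**Proof :**
(Proposition 2) Put $S=\theta(\mu)/2$ and $|h|^2=\int_{v\ne0}(v^th)^2/\|v\|_\mu^*\,d\mu$. The bound $|v^th|\le\|v\|_\mu^*\|h\|_\mu$ and the Cauchy–Schwarz inequality give

$$|h|\le\|h\|_\mu\le\sqrt S\,|h|. \tag{9}$$

Choose coordinates in which $|h|=\|h\|_2$. By duality, $\|v\|_\mu^*\le\|v\|_2\le\sqrt S\|v\|_\mu^*$. Taking the trace of the quadratic form gives $m=\int_{v\neq0}\|v\|_2^2/\|v\|_\mu^*\,d\mu$, and so $S\le m\le S^2$.

Suppose that $\|\cdot\|_\nu\le\kappa\|\cdot\|_\mu$, and let $g$ be a standard Gaussian vector. Then

$$\int\|v\|_\mu^*\,d\nu\ \le\ \int\|v\|_2\,d\nu\ =\ \sqrt{\pi/2}\ \mathrm E\|g\|_\nu\ \le\ \kappa\sqrt{\pi mS/2}. \tag{10}$$

This proves the right inequality in (8). The left one follows by taking $\nu=\mu$ in the definition of $\Pi$. For the last claim, use $\|\cdot\|_\nu\le(1+\epsilon)\|\cdot\|_\mu$ and $\|\cdot\|_\nu^*\le(1+\epsilon)\|\cdot\|_\mu^*$, followed by (8) and $\theta(\mu)\ge2\sqrt m$. ∎

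For invariant balls, the dependence on $\epsilon$ in Proposition 1 is also correct.

**Proposition 3.** *If $\mu,\nu$ are $\epsilon$-close and $K_\mu$ is invariant, then $\theta(\nu)\le C(\log m)^2\,\Psi(\theta(\mu),\epsilon)$.*

The proof rests on a comparison of order statistics that needs no invariance. Write $v_{(1)}\ge\dots\ge v_{(m)}$ for the absolute values of the coordinates of $v$ in decreasing order. The amplification by Chebyshev polynomials below is the device used to approximate OR in [NS94].

**Lemma 4.** *Let $\mu,\nu$ be $\epsilon$-close, and let $W=\int\|v\|_2\,d(\mu+\nu)$. For integers $1\le k\le m$ and $n\ge1$, and for $0<\tau\le1/n$,*

$$\int v_{(k)}\,d\nu\ \le\ \frac{C}{n^2\tau^2}\int\frac1k\sum_{i\le k}v_{(i)}\,d\mu\ +\ C\Big(\tau+\frac{10^n\epsilon}{\tau}\Big)\frac W{\sqrt k}.$$

**Proof :**
(Lemma 4) For a function $F$ on $\mathbb R^m$, put $I_\mu(F)=\int\!\int_0^\infty F(\xi v)\,\xi^{-2}d\xi\,d\mu(v)$, and define $I_\nu$ likewise. Let $\phi(x)=\mathrm E\cos(x^tX)$ be the characteristic function of a symmetric random vector $X$. By (5), $I_\mu(1-\phi)=\frac\pi2\mathrm E\|X\|_\mu$, and likewise for $\nu$. If moreover $1-\phi(x)\le\min\{1,b^2\|x\|_2^2\}$, then

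$$|I_\nu(1-\phi)-I_\mu(1-\phi)|\ \le\ \epsilon\,I_\mu(1-\phi)\ \le\ 2\epsilon bW. \tag{11}$$

We build a test function out of such $\phi$.

Fix a smooth even $\eta:\mathbb R\to[0,1]$ that vanishes on $[-\frac12,\frac12]$ and equals 1 outside $(-1,1)$. Fourier inversion for $1-\eta$ gives $\eta(u)=\int(1-\cos\omega u)\,r(\omega)\,d\omega$, where $r$ is a real even Schwartz function. Splitting $r$ into its positive and negative parts gives $\eta=\eta_+-\eta_-$, with $0\le\eta_\pm(u)\le C_0u^2$ for an absolute constant $C_0$. Put

$$\sigma=\frac{\tau^2}k,\qquad \phi_\pm(x)=\exp\Big(-\sigma\sum_j\eta_\pm(x_j)\Big),\qquad N(x)=\sum_j\eta(x_j).$$

The $\phi_\pm$ are characteristic functions of symmetric compound Poisson vectors. Their difference $f=\phi_--\phi_+=\phi_-\cdot(1-e^{-\sigma N})$ satisfies

$$0\le f\le\min\{1,\sigma N\},\qquad\quad f\ge c\tau^2\ \text{ on }\ G=\{x:\ x_{(k)}\ge1,\ \sigma\|x\|_2^2\le1\}. \tag{12}$$

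Define a polynomial $P$ of degree $n$ by $P(1-\cos\alpha)=\frac1n\sum_{j=1}^n(1-\cos j\alpha)$. Then

$$c\min\{1,n^2u\}\le P(u)\le C\min\{1,n^2u\}\qquad(0\le u\le1). \tag{13}$$

Indeed, $u=1-\cos\alpha$ is comparable to $\alpha^2$ on $[0,\pi/2]$, which gives the upper bound. If $n\alpha\le\pi$, the lower bound follows from $1-\cos j\alpha\ge2j^2\alpha^2/\pi^2$. Otherwise it follows from $\sum_{j=1}^n\cos j\alpha\le1/(2\sin(\alpha/2))\le n/2$. The Chebyshev recurrence shows that the absolute values of the coefficients of $P$ sum to at most $5^n$.

Let $F=P(f)$. Expanding, $F=\sum_{i+j\le n}\gamma_{ij}\phi_-^i\phi_+^j$, where $\sum|\gamma_{ij}|\le10^n$ and $\sum\gamma_{ij}=F(0)=0$. Hence $F=-\sum\gamma_{ij}(1-\phi_-^i\phi_+^j)$. Each product $\phi_-^i\phi_+^j$ is a characteristic function to which (11) applies with $b^2=nC_0\sigma$. Therefore

$$I_\nu(F)\le I_\mu(F)+C\,10^n\sqrt{n\sigma}\,\epsilon W. \tag{14}$$

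By (12), (13) and $n\tau\le1$,

$$c\,n^2\tau^2\,\mathbf 1_G(x)\ \le\ F(x)\ \le\ C\min\{1,N(x)/k\}\ \le\ \frac Ck\sum_{i\le k}\mathbf 1[x_{(i)}\ge1/2].$$

Since $\int_0^\infty\mathbf 1[\xi a\ge1]\,\xi^{-2}d\xi=a$ for $a\ge0$, it follows that

$$I_\nu(F)\ge c\,n^2\tau^2\Big(\int v_{(k)}\,d\nu-\sqrt\sigma\,W\Big),\qquad\quad I_\mu(F)\le C\int\frac1k\sum_{i\le k}v_{(i)}\,d\mu .$$

Inserting these in (14), with $\sqrt\sigma=\tau/\sqrt k$, proves the lemma. ∎

**Proof :**
(Proposition 3) Let $S=\theta(\mu)/2$ and $U=\sqrt{mS}$, so that $1\le U/S\le m^{1/4}$. Average the quadratic form in (9) over permutations and sign changes. The result is a multiple of $\|h\|_2^2$, and it still satisfies (9) because $K_\mu$ is invariant. After multiplying both measures by a constant, we may thus assume that $\|h\|_2\le\|h\|_\mu\le\sqrt S\|h\|_2$. Then $W\le CU$ as in (10), and $\varphi_k:=\|e_1+\dots+e_k\|_\mu^*\le\sqrt k$.

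An invariant norm is monotone in the absolute values of the coordinates. Averaging over permutations of the $k$ largest coordinates gives the left inequality below, and splitting the coordinates into dyadic blocks gives the right one:

$$\frac{\varphi_k}k\sum_{i\le k}v_{(i)}\ \le\ \|v\|_\mu^*\ \le\sum_{l\in\{1,2,4,\dots\},\ l\le m}\varphi_l\,v_{(l)}.$$

Multiply the bound of Lemma 4 by $\varphi_k$, sum over $k=1,2,4,\dots$, and use $\|\cdot\|_\nu^*\le2\|\cdot\|_\mu^*$. For all $n\ge1$ and $0<\tau\le1/n$, this gives

$$\theta(\nu)\ \le\ C\log m\,\Big[\frac S{n^2\tau^2}+\Big(\tau+\frac{10^n\epsilon}\tau\Big)U\Big]. \tag{15}$$

For $1\le n\le U/S$, put $\tau_n=(S/(n^2U))^{1/3}$. Then $m^{-1/4}\le\tau_n\le1/n$ and

$$\frac S{n^2\tau_n^2}=\tau_nU=\Big(\frac{mS^2}{n^2}\Big)^{1/3}.$$

If $L\le8\log_2m$, take $n=1$ and $\tau=\max\{\tau_1,\sqrt\epsilon\}$. The bracket in (15) is then at most

$$C\big((mS^2)^{1/3}+\sqrt{\epsilon mS}\big)\le C(\log m)^{2/3}\,\Psi(S,\epsilon).$$

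If $L>8\log_2m$, take $n=\lfloor\min\{L/8,U/S\}\rfloor\ge1$ and $\tau=\tau_n$. Now $10^n\epsilon\le2^{1-L/2}\le2m^{-4}\le\tau^2$. So the bracket is at most

$$3\,(mS^2/n^2)^{1/3}\le C\big(S+(mS^2/L^2)^{1/3}\big)\le C\,\Psi(S,\epsilon).$$

In both cases the proposition follows. ∎

**Remark 5.** The examples also give almost isometric subspaces of $L_1$ with very different projection constants. Related phenomena are known for isomorphic subspaces of $L_1$ [Bou81] and for isometric subspaces of $L_p$ with $p=4,6,\dots$ [Ran99]. Take the third pair in the proof of Proposition 1, before smoothing, with $T=\sqrt m$ and $L\le cm^{1/4}$. Consider the spaces of linear functions in $L_1(\mu)$ and $L_1(\nu)$, which are $(1+\epsilon)$-isomorphic.

A projection $Q$ onto the first space has the form $f\mapsto\int f(v)\,k(v)\,d\mu$, where $\|k(v)\|_\mu\le\|Q\|$ a.e. Taking the trace gives $m=\int v^tk(v)\,d\mu\le\|Q\|\,\theta(\mu)/2$, so $\|Q\|\ge c\sqrt m$. A projection onto the second space is given, with $Z=Z_{1/m}$, by

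$$h_j=\frac1M\,\mathrm E\big[f(Y+MZ)\,Z_j\ \big|\ Z=\pm e_j\big].$$

The conditioning events are disjoint, and each has probability at least $1/(em)$. Also $\nu\ge\rho_1$ and $\|e_j\|_\nu\le4/T$. So this projection has norm at most $4em/(MT)\le Cm^{1/3}L^{2/3}$.

**Remark 6.** For balls that are not invariant, our only upper bound on the gap is the $O(m^{1/4})$ of Proposition 2. We do not know whether Proposition 3 holds for all balls.
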